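# Exactness and Near-Exactness of the Semidefinite Relaxation for Random Euclidean Maximum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semidefinite relaxation of the maximum cut problem (MAX CUT) when the weights are the distances between $n$ independent random points of fixed dimension. If the points have a finite mean and a continuous positive density on a connected open set, the ratio of the maximum cut to the relaxation tends to a constant less than 1. Nevertheless, the relaxation can remain exact for very large $n$. For an equal mixture of two standard Gaussians whose centers are $2a$ apart, exactness has a sharp threshold at
$$a^2=2\log\log n+\log\log\log n-\log\pi ,$$
far below the value $a^2\sim2\log n$ needed to recover the clusters. For fixed $a$, the limiting relative gap is $\exp(-(2+o(1))\sqrt{2\pi}\,e^{a^2/2}/a)$ as $a\to\infty$. If $a$ is a sufficiently large constant, the triangle inequalities reduce the additive gap from order $n^2$ to a quantity bounded in probability. We prove the results on two clusters for a class of noise distributions that also includes the Laplace and logistic laws.

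## Introduction

Given points $x_1,\dots,x_n\in\mathbb R^d$, the Euclidean MAX CUT problem asks for a partition into two parts that maximizes the sum of the distances between the parts. Let $Z^*_{MC}$ be the optimal value, and let $Z^*_P$ be the value of the semidefinite relaxation of Goemans and Williamson [16]. They proved that $Z^*_{MC}\ge .87856\,Z^*_P$ for all non-negative weights, and Feige and Schechtman [12] showed that their constant is the true worst case. We call the relaxation *exact* if $Z^*_P=Z^*_{MC}$.

Section 5 of [16] reports an experiment on ten Euclidean instances with 42 to 120 points. The relaxation was exact on five, and the ratio exceeded .995 on all ten. On one inexact instance the two values were 5986675 and 5986591. The authors point out that no worst-case bound can account for this, since an equilateral triangle has ratio $8/9$. We therefore ask about typical points. When is the relaxation exact on a random point set, and when it fails, by how much? Throughout, the dimension $d$ is fixed.

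We first show that exactness does not survive as $n$ grows. For every distribution with a finite mean and a continuous positive density on a connected open set, $Z^*_{MC}/Z^*_P$ converges almost surely to a constant less than 1.

Our main result locates the failure for two overlapping clusters. Let each point be one of two centers at distance $2a$, chosen by a fair coin, plus noise whose coordinates are independent with density $\varphi$. We assume that $a\ge1$, and that $\varphi$ is even and positive, has exponentially bounded tails, and satisfies a mild regularity condition. Everything is governed by the parameter
$$\lambda=a\,\varphi(a).$$
With probability tending to 1, the relaxation is exact if $\lambda\log n\le1-\epsilon$ and inexact if $\lambda\log n\ge1+\epsilon$. In the first case its optimal solution has rank one, so the random hyperplane always returns a maximum cut. For fixed $a$ the relative gap converges, and its limit is $e^{-(2+o(1))/\lambda}$ as $a\to\infty$. To indicate the scale of these asymptotic formulas, Gaussian noise with $a=3$ has $e^{1/\lambda}>10^{32}$. Finally, with the triangle inequalities added, the relaxation is exact with probability $1-O(\lambda)-o(1)$ for all sufficiently large $a$, however large $n$ is.

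Exactness for general weights was studied by Delorme and Poljak [9], and several exact families of graphs are known; see Bhardwaj et al. [5]. Metric instances have an approximation scheme, due to Fernandez de la Vega and Kenyon [13], which does not use the relaxation.

For random point sets, exactness has mostly been proved for relaxations of clustering objectives, by showing that the planted partition is optimal (Awasthi et al. [2]). For two Gaussians this approach requires $a^2\ge(2-o(1))\log n$, and Chen and Yang [6] show that the $k$-means relaxation attains the recovery threshold. Below that threshold there are bounds on the number of misclassified points [11, 15], but these do not give exactness. Davis, Díaz and Wang [8] study a MAX CUT formulation of the Gaussian problem with different weights. De Rosa, Khajavirad and Wang [10] find experimentally that a linear relaxation of $k$-means with triangle-type constraints is nearly always exact, and give sufficient conditions.

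Bandeira, Khoo and Singer [4] drew attention to relaxations that are exact even though the optimum is not the planted solution. This behavior has since been proved for continuous problems such as angular synchronization [3, 17]. Our theorem gives a discrete example with a sharp threshold: just above the Gaussian threshold, the maximum cut misclassifies on the order of $n/(\log n\log\log n)$ points. We know of no earlier exactness threshold or asymptotic gap for random Euclidean MAX CUT.

The cause of all these results is a logarithmic divergence. Let $\gamma_i$ be the loss incurred by moving point $i$ across a maximum cut. The relaxation gains by tilting the vectors of the points with small $\gamma_i$, and whether it can do so depends on $\sum_i1/\gamma_i$. This sum behaves like a harmonic series. The same mechanism is known in superconductivity as the Cooper instability [7]; see Anderson [1] for a formulation with unit vectors, and Frank et al. [14] for a rigorous analysis. We borrow this idea, but use no result from that literature.

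The main difficulty is that the sum involves points at distance nearly $1/n$ from the boundary of the cut, while the boundary itself fluctuates by $1/\sqrt n$. We handle this by deleting points and solving again, as Zhong and Boumal [17] do for synchronization. Because our problem is discrete, we must also show that a deletion causes no long cascade of changes.

Section 1 sets up the relaxation, and Section 2 treats a fixed distribution. The threshold is proved in Section 3, and the size of the gap in Section 4. Section 5 adds the triangle inequalities, and Section 6 lists some open problems.

## 1 The Relaxation on Euclidean Instances

For distinct points with $w_{ij}=|x_i-x_j|$, the relaxation is
$$(P)\qquad \text{Maximize }\ \frac14\sum_{i,j}w_{ij}(1-v_i\cdot v_j)\quad\text{subject to }|v_i|=1\ \ \forall i .$$

We treat samples and distributions together. Let $\nu$ be a finite measure on $\mathbb R^d$ with a finite first moment. For bounded measurable functions with values in $\mathbb R$ or $\ell^2$, define
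$$W(u,u')=\iint|x-x'|\,u(x)\cdot u'(x')\,d\nu\,d\nu,\qquad \mathrm{val}(v)=\tfrac14\big(W(1,1)-W(v,v)\big).$$
Let $Z_{MC}(\nu)$ and $Z_P(\nu)$ be the suprema of $\mathrm{val}(v)$ subject to $|v|\le1$, over real and $\ell^2$-valued functions respectively. For the counting measure of an instance these are $Z^*_{MC}$ and $Z^*_P$, because the objective is affine in each $v(x_i)$.

A *cut* is a function $f$ with values $\pm1$. Its *field* and its *margin* are
$$h_f(x)=-\int|x-x'|f(x')\,d\nu(x'),\qquad \gamma=fh_f .$$
In a finite instance, moving $x_i$ across the cut lowers the weight by $\gamma(x_i)$, so a maximum cut has $\gamma\ge0$. For any integrable $\gamma\ge0$, put
$$Q_\gamma(u)=\int\gamma|u|^2\,d\nu+W(u,u).$$
If $\gamma$ is the margin of $f$, then $\gamma f=h_f$ and $W(f,f)=-\int\gamma\,d\nu$. Hence, for every constant vector $v_0$ and every $v$ with $|v|=1$,
$$Q_\gamma(u+fv_0)=Q_\gamma(u),\qquad Q_\gamma(v)=4\big(\mathrm{val}(f)-\mathrm{val}(v)\big).\tag{1}$$

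The following is a quantitative form of the usual duality criterion for exactness.

**Lemma 1.1** *Let $f$ be a cut with margin $\gamma\ge0$.*

*(i) If $u$ is real, $|u|\le1$ and $Q_\gamma(u)<0$, then $Z_P(\nu)\ge\mathrm{val}(f)+Q_\gamma(u)^2/(16\,Q_\gamma(|u|))$.*

*(ii) If $\gamma'\ge\gamma$ and $Q_{\gamma'}\ge0$ on bounded real functions, then $Z_P(\nu)\le\mathrm{val}(f)+\frac14\int(\gamma'-\gamma)\,d\nu$.*

**Proof:** For (i), let $0<\epsilon\le1$ and $v=(f\sqrt{1-\epsilon u^2},\sqrt\epsilon\,u)$. The first coordinate differs from $f$ by at most $\epsilon|u|$, so (1) gives $Q_\gamma(v)\le\epsilon^2Q_\gamma(|u|)+\epsilon Q_\gamma(u)$. Take $\epsilon=|Q_\gamma(u)|/(2Q_\gamma(|u|))$.

For (ii), apply the hypothesis to each coordinate of $v$. This gives $W(v,v)\ge-\int\gamma'\,d\nu$ whenever $|v|\le1$. ■

**Lemma 1.2** *If $X$ and $Y$ have laws $\nu$ and $\nu'$, then $|Z_P(\nu)-Z_P(\nu')|\le E|X-Y|$. The same holds for $Z_{MC}$.*

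**Proof:** Given $v$, let $v'(Y)=E[v(X)\mid Y]$. If $(X',Y')$ is an independent copy of $(X,Y)$, the value of $v'$ is $\frac14E[|Y-Y'|(1-v(X)\cdot v(X'))]$. This is within $E|X-Y|$ of the value of $v$. ■

The empirical measures of a distribution $\mu$ with a finite mean converge to $\mu$ almost surely in transportation distance. So if $\mu$ also has a density, then almost surely
$$\frac{Z^*_{MC}}{n^2}\to Z_{MC}(\mu),\qquad \frac{Z^*_P}{n^2}\to Z_P(\mu),\qquad \frac{Z^*_{MC}}{Z^*_P}\to\rho(\mu):=\frac{Z_{MC}(\mu)}{Z_P(\mu)}.\tag{2}$$

## 2 Analysis for a Fixed Distribution

**Theorem 2.1** *Suppose that $\mu$ has a finite mean and is concentrated on a connected open set $\Omega\subseteq\mathbb R^d$, on which it has a continuous positive density. Then $\rho(\mu)<1$.*

**Proof:** We first find an optimal cut. A maximizing sequence $f_k$ for $Z_{MC}(\mu)$ has a subsequence converging weak* in $L^\infty(\mu)$ to some $f$. The fields converge pointwise, and hence in $L^1(\mu)$ by domination. Thus $f$ is optimal.

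Suppose that $\{|f|\le1-\delta\}$ has positive measure for some $\delta>0$. Choose a bounded $u$ supported there, with mass $1$ very near one point and mass $-1$ very near another. Then $W(u,u)<0$, so one of $f\pm\epsilon u$ is better than $f$. Therefore $f$ is a cut. Comparing $f$ with $f(1-\epsilon1_S)$ for arbitrary sets $S$ shows that $\gamma=|h_f|$ almost everywhere.

The cut is not constant, because $\mathrm{val}(\pm1)=0<\mathrm{val}(0)$. Since $\Omega$ is connected, there are arbitrarily small balls $U$, with closure in $\Omega$, in which both sides have positive measure. We claim that $\int_Ud\mu/\gamma=\infty$. This is clear if $h_f$ vanishes on a subset of $U$ of positive measure. Otherwise $h_f$ takes both signs in $U$, say at $x$ and $x'$, and every nearby translate of the segment $xx'$ contains a zero of $h_f$. Since $h_f$ is 1-Lipschitz, $1/|h_f|$ is integrable on none of these segments. The claim follows by Fubini's theorem.

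Let $J_\delta=\int_Ud\mu/(\gamma+\delta)$ and $u=1_U/((\gamma+\delta)J_\delta)$. Let $m=\min_xE|x-X|>0$, where $X$ has law $\mu$. For the constant $c=m/Q_\gamma(1)$ we get
$$Q_\gamma(u-c)\le\frac1{J_\delta}+\mathrm{diam}\,U-2cm+c^2Q_\gamma(1)=\frac1{J_\delta}+\mathrm{diam}\,U-\frac{m^2}{Q_\gamma(1)}.$$
This is negative if $U$ and then $\delta$ are chosen small. Apply Lemma 1.1(i) to a multiple of $u-c$. ■

## 3 The Threshold for Two Clusters

Let $\varphi$ be a positive even probability density on $\mathbb R$ such that, for some $C,c>0$ and all $t,t'$,
$$\varphi(t)\le Ce^{-c|t|},\qquad|\log\varphi(t)-\log\varphi(t')|\le C(1+|t|+|t'|)\,|t-t'|.\tag{3}$$
Let $e$ be the first coordinate vector. Let $\mu_a$ be the law of $X=a\sigma e+\xi$, where $\sigma$ is a uniform sign, the coordinates of $\xi$ have density $\varphi$, and all of these are independent. Recall that $\lambda=a\varphi(a)$.

**Theorem 3.1** *Fix $d$, $\epsilon>0$ and $\varphi$ satisfying (3). Draw $n$ independent points from $\mu_a$, where $a=a(n)\ge1$. With probability tending to 1:*

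*(i) if $\lambda\log n\le1-\epsilon$, every optimal solution of $(P)$ has the form $v_i=y_iv_0$, where $y$ is a maximum cut;*

*(ii) if $\lambda\log n\ge1+\epsilon$, then $Z^*_P>Z^*_{MC}$.*

For the standard Gaussian, the threshold is $a^2=2\log\log n+\log\log\log n-\log\pi+o(1)$. For the Laplace density it is $a=\log\log n+\log\log\log n-\log2+o(1)$.

In the lemmas below, $C$ and $c$ are positive constants depending only on $d$ and $\varphi$, and both $a$ and $n$ exceed such a constant. The letter $\eta$ denotes any quantity whose absolute value is bounded by a function of $a$ tending to 0.

Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$, and let $s(x)=\mathrm{sgn}\,t$. The first coordinate $T$ of $X$ is independent of the others. By (3), its density satisfies
$$p(t)=\varphi(a)\,e^{O(a|t|)}\qquad(|t|\le1).\tag{4}$$
Let $A_\pm$ be the balls of radius $\sqrt a$ about $\pm ae$, let $A=A_+\cup A_-$, and let $A_0$ be the complement of $A$. We control distant points with the weight $b(x)=1+|x|/a$. Note that $|x-x'|\le a\,b(x)b(x')$, and that $b\le3$ on $A$.

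### 3.1 The limiting field

Let $H$ be the field of the cut $s$ under $\mu_a$.

**Lemma 3.2**

*(i) $(1-\eta)|t|/b\le sH\le|t|$ everywhere, and $sH=(1+\eta)a$ on $A$.*

*(ii) For $0<r\le\sqrt a$, we have $E[\,b(X);\ |T|\le r\,b(X)^2]\le re^{-ca}$.*

*(iii) For $0<\Delta\le1/a$, we have $E[\,ab(X)^2/|H(X)|;\ X\in A_0,\ |T|\ge\Delta]\le\eta+C\lambda\log(1/\Delta)$.*

**Proof:** Let $\bar x=(-t,z)$. Since $\mu_a$ is invariant under this reflection,
$$H(x)=\tfrac12E\big[s(X)(|x-\bar X|-|x-X|)\big]=2t\,E\frac{|T|}{|x-X|+|x-\bar X|}.$$
The denominator lies between $2|T|$ and $2b(x)\max(a,|X|)$. As $a\to\infty$, dominated convergence gives $E[|T|/\max(a,|X|)]\to1$ and $H(\pm ae)/a\to\pm1$. Since $H$ is 1-Lipschitz, (i) follows.

For (ii), split according to the integer $k\ge1$ with $(k-1)a\le|\xi|<ka$. Then $b\le k+2$, and the event forces $|T|\le r(k+2)^2$. It also forces $|\xi|\ge ka/2$; for $k=1$ this is because $|T|\le9\sqrt a$. The density of $\xi$ is at most $Ce^{-c|\xi|}$, so the expectation is at most
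$$\sum_{k\ge1}(k+2)\cdot2r(k+2)^2(2ka)^{d-1}\cdot Ce^{-cka/2}.$$
This gives (ii) with a smaller $c$.

In (iii) the integrand is at most $2ab^3/|T|$. The range $|T|\ge1/a$ contributes at most $2a^2E[b^3;|\xi|>\sqrt a]=\eta$. By (4), the rest contributes at most $C\lambda\log(1/\Delta)$. ■

### 3.2 Reduction to three points

The form $Q_\gamma$ effectively sees only the two centers and their midpoint. Given $\nu$, a function $\gamma\ge0$ and a set $N\subseteq\{|x|\le2\sqrt a\}$, define
$$\beta_\pm=\int_{A_\pm}\frac a\gamma\,d\nu,\qquad\beta=\int_N\frac a\gamma\,d\nu,\qquad\beta'=\int_{A_0\setminus N}\frac{ab^2}\gamma\,d\nu .$$
The critical value is $\beta=2$.

**Lemma 3.3** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following hold whenever $a\ge1/\delta$ and $|\beta_\pm-\frac12|\le\delta$.*

*(i) If $\beta\le2-\epsilon$ and $\beta'\le\delta$, then $Q_\gamma(u)\ge\delta\int\gamma u^2d\nu$ for all bounded real $u$ with $\int_{A_+}u\,d\nu=\int_{A_-}u\,d\nu$.*

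*(ii) Suppose that $\beta\ge2+\epsilon$, that $\gamma$ is the margin of a cut $f$, and that $\gamma\ge\gamma_0>0$ on $N\cup A$. Then $Z_P(\nu)\ge\mathrm{val}(f)+\delta\gamma_0^2/a$.*

**Proof:** Move every point of $A_\pm$ to $\pm ae$ and every point of $A_0$ to the origin. Let $r(x)$ be the distance moved.

For (i), put $S=\int\gamma u^2$, $m=\int_Au$ and $m_0=\int_{A_0}u$. After the move, $W(u,u)$ equals $a(m^2+2mm_0)$. We have $\int1/\gamma\le4/a$ and $\int r^2/\gamma\le2+4\beta+a\beta'\le11a\delta$. By Cauchy–Schwarz, the move changes $W(u,u)$ by at most $2\int|u|\int r|u|\le14\sqrt\delta\,S$. Cauchy–Schwarz also gives
$$S\ge a\Big(\frac{m^2}{1+2\delta}+\frac{m_0^2}{2-\epsilon+\delta}\Big).$$
Let $\kappa=1-\epsilon/4$. For small $\delta$ we have $\kappa(1+\kappa/(1+2\delta))\ge2-\epsilon+\delta$, and therefore $\kappa S+a(m^2+2mm_0)\ge0$. Hence $Q_\gamma(u)\ge(\epsilon/4-14\sqrt\delta)S$.

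For (ii), take
$$u=\frac a\gamma\Big(\frac{1_N}\beta-\frac{1_{A_+}}{4\beta_+}-\frac{1_{A_-}}{4\beta_-}\Big).$$
Its masses on the three sets are $1,-\frac14,-\frac14$, and $r\le2\sqrt a$ on its support. Thus $\int\gamma u^2=a(1/\beta+\frac14+O(\delta))$ and $W(u,u)=-\frac34a+O(\sqrt a)$. For small $\delta$ this gives $Q_\gamma(u)\le-\epsilon a/8$, and in the same way $Q_\gamma(|u|)\le3a$. Apply Lemma 1.1(i) to $\gamma_0u/a$. ■

### 3.3 Locating the maximum cut

Set
$$L=(\log n)^3,\quad\tau=L^{-2},\quad\Gamma=nL^{-4},\quad K=40a,\quad B=[-2L,2L]^d .$$
In this subsection and the next we assume that $a\le L$. Note that $b\le L$ on $B$. Write $b_i=b(x_i)$, $s_i=s(x_i)$ and $b(I)=\sum_{i\in I}b_i$. Fields of cuts of the sample, such as $h_s$, refer to the counting measure.

Let $\mathcal G$ be the event that the following hold.

1. All points lie in $B$, and $\sum_i|x_i-as_ie|\le Cn$.
2. Each of $A_\pm$ contains between $n/2-n/a$ and $n/2+n/a$ points, and $b(\{i:x_i\in A_0\})\le n/a^2$.
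3. $|h_s-nH|\le n^{.55}$ on $B$.
4. $b(\{i:|t_i|\le rb_i^2\})\le nre^{-ca}+n^{.55}$ for all $0<r\le\sqrt a$.

Then $\Pr[\mathcal G]\ge1-n^{-3}$. Indeed, a point leaves $B$ with probability at most $Ce^{-cL}$. The other conditions concern sums of independent terms with exponential tails on the scale $CL$, so Bernstein's inequality applies. For condition 3, take a union bound over a grid of mesh $1/n$ and use that both functions are $n$-Lipschitz. For condition 4, use Lemma 3.2(ii), a grid of values of $r$, and monotonicity.

For $I\subseteq\{1,\dots,n\}$, let $y^I$ be a maximum cut of the points *outside* $I$ that agrees with $s$ on at least half of them. Choose it by a rule depending only on those points, and let $h^I$ be its field. Thus $h^I$ is independent of the points in $I$. We omit the superscript when $I=\emptyset$, and write $\gamma_i=|h(x_i)|$ for the margins of $y$.

Call a Lipschitz function $g$ *regular* if $|g-nH|\le n^{.7}$ on $B$ and
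$$(1-4/\sqrt a)\,n/b\ \le\ \partial g/\partial t\ \le\ n\qquad\text{on }B\cap\{|t|\le\tau\},$$
wherever the derivative exists. Call a set $I$ *crowded* if
$$b(I)\le n/a\qquad\text{and}\qquad\gamma_i\le Kb_i\,b(I)\ \ \text{for all }i\in I.$$
Crowded sets are the ones that could sustain a cascade of changes. The empty set is crowded.

**Lemma 3.4** *On $\mathcal G$ the following hold.*

*(i) Let $n^{.55}\le\theta\le n^{.6}$ and $b(I)\le\theta$. The set $D$ on which $y^I$ differs from $s$ has $b(D)\le2\theta$, and $h^I$ is regular.*

*(ii) There is a crowded set $I^*$ containing all crowded sets, and $b(I^*)\le2n^{.55}$.*

**Proof:** We first show that, for every set $D$,
$$b(D)\le na^{-3/4}\ \text{ and }\ s_ih_s(x_i)\le Kb_i(b(D)+\theta)\ \ \forall i\in D\quad\Longrightarrow\quad b(D)\le2\theta.\tag{5}$$
By condition 3 and Lemma 3.2(i), each $i\in D$ has $|t_i|\le rb_i^2$, where $r=2K(b(D)+2\theta)/n\le\sqrt a$. Condition 4 then gives $b(D)\le\frac14(b(D)+2\theta)+\theta$, which proves (5).

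For (i), let $m=n-|I|$. By condition 1, every cut $y'$ of the remaining points satisfies
$$\sum_{i,j}w_{ij}y'_iy'_j=a\Big(\sum_iy'_i\Big)^2-a\Big(\sum_iy'_is_i\Big)^2+O(n^2).$$
The cut $y^I$ minimizes the left side, and $\sum s_i=O(n/a)$. Comparison with $s$ gives $m^2-(m-2|D|)^2\le Cn^2/a$. Since $|D|\le m/2$, we get $|D|\le Cn/a$, and hence $b(D)\le3|D|+n/a^2\le na^{-3/4}$.

For $i\in D$ we have $s_ih^I(x_i)\le0$. Moreover,
$$|h^I(x)-h_s(x)|\le a\,b(x)\big(b(I)+2b(D)\big).\tag{6}$$
So (5) applies and gives $b(D)\le2\theta$. Then (6) and condition 3 give $|h^I-nH|\le n^{.7}$ on $B$.

Now let $x\in B$ with $|t|\le\tau$, and consider
$$\frac{\partial h^I}{\partial t}(x)=\sum_{j\notin I}y^I_j\,\frac{t_j-t}{|x-x_j|}.$$
Each term has absolute value at most 1. A term can be negative only if $j\in D$ or $|t_j|\le\tau$. By condition 4 there are at most $2n/L^2\le2n/(ab(x))$ such terms. At least $(1-2/a)n$ terms have $x_j\in A$ and $j\notin D$, and each of these is at least $(1-3/\sqrt a)/b(x)$. Hence $h^I$ is regular.

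For (ii), let $I$ be the union of two crowded sets. Then $b(I)\le2n/a$, and $\gamma_i\le Kb_ib(I)$ on $I$. By (i) and (6), applied with nothing deleted, $|h-h_s|\le Kb\,n^{.55}$. Thus (5) gives $b(I)\le2n^{.55}$. In particular $I$ is crowded, and we may take $I^*$ to be the union of all crowded sets. ■

It follows from Lemmas 3.2(i) and 3.4(i) that, on $\mathcal G$,
$$y_i=s_i\quad\text{and}\quad\gamma_i=(1+\eta)an\qquad\text{whenever }x_i\in A.\tag{7}$$

### 3.4 Points of small margin

Put $\bar b(x)=1+|z|/a$.

**Lemma 3.5** *Let $g$ be a fixed regular function. If $x\in B$ and $|g(x)|\le2\Gamma$, then $|t|\le\tau$. Condition on the last $d-1$ coordinates of $X$ being $z\in[-2L,2L]^{d-1}$. Then the law of $g(X)$, restricted to the event $X\in B$, has a density on $[-2\Gamma,2\Gamma]$ that lies between $(1-\eta)\varphi(a)/n$ and $(1+\eta)\bar b\,\varphi(a)/n$.*

**Proof:** If $x\in B$ and $|t|\ge\tau$, then $sg\ge n\tau/(2L)-n^{.7}>2\Gamma$. So $g(\cdot,z)$ maps a subinterval of $[-\tau,\tau]$ increasingly onto $[-2\Gamma,2\Gamma]$. On that interval $p=(1+\eta)\varphi(a)$ by (4), and $b=(1+\eta)\bar b$. Change variables, using the bounds on $\partial g/\partial t$. ■

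The next lemma rules out long cascades.

**Lemma 3.6**

*(i) On $\mathcal G$, if $i\in I$ and $|I|\le2$, then $\big|\gamma_i-|h^I(x_i)|\big|\le3ab_i\max(b(I),b(I^*))$.*

*(ii) For all $R\ge0$, we have $\Pr[\mathcal G,\ b(I^*)>R]\le C\lambda e^{-R}$.*

**Proof:** Work on $\mathcal G$. Let $b(I)\le n^{.6}$, and let $J$ be the set of $j\notin I$ with $y_j\ne y^I_j$. Lemma 3.4 gives $b(J)\le4n^{.6}$. We have
$$|h(x)-h^I(x)|\le a\,b(x)\big(b(I)+2b(J)\big).\tag{8}$$
For $j\in J$, the optimality of both cuts gives $h(x_j)h^I(x_j)\le0$. Therefore
$$\gamma_j\le ab_j\big(b(I)+2b(J)\big)\qquad(j\in J).\tag{9}$$
If $b(J)\ge b(I)$, then (9) shows that $J$ is crowded, so $J\subseteq I^*$. In every case $b(J)\le\max(b(I),b(I^*))$, and (i) follows from (8).

For (ii), take $I=I^*$. By (9) the set $I\cup J$ is crowded, so $J$ is empty. That is, deleting $I^*$ moves no other point across the cut. Now (8) gives $|h^I(x_i)|\le2Kb_ib(I)\le\Gamma$ for $i\in I$. By Lemma 3.5 these points have $|t_i|\le\tau$, and hence $b_i\le2\bar b_i$.

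The event in (ii) therefore implies that some non-empty $I$ has the following properties: $h^I$ is regular, $2\bar b(I)>R$, and
$$x_i\in B,\qquad|h^I(x_i)|\le\min\big(\Gamma,\ 8K\bar b_i\,\bar b(I)\big)\qquad\text{for all }i\in I .$$
Fix $I$ of size $k$. Condition on the points outside $I$, with $h^I$ regular, and on the $z_i$ for $i\in I$. By Lemma 3.5, the displayed event has probability at most $(C\lambda/n)^k\,\bar b(I)^k\prod_{i\in I}\bar b_i^2$.

There are at most $n^k/k!$ choices of $I$. Also $\bar b(I)^k/k!\le e^{\bar b(I)}$, and the indicator of $2\bar b(I)>R$ is at most $e^{2\bar b(I)-R}$. The total probability is thus at most
$$e^{-R}\sum_{k\ge1}\big(C\lambda\,E[\bar b^2e^{3\bar b}]\big)^k .$$
For large $a$ the expectation is bounded and $\lambda$ is small, which proves (ii). ■

We can now evaluate the quantities of Section 3.2 for the sample and the margins $\gamma_i$. Take
$$N=\{x_i:\ |z_i|\le\sqrt a,\ \ L^3\le\gamma_i\le\Gamma\}.$$
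On $\mathcal G$ we have $N\subseteq\{|x|\le2\sqrt a\}$ by Lemma 3.5.

**Lemma 3.7** *Let $n\to\infty$ and $a\to\infty$ with $a\le L$, and put $\ell=\lambda\log n$. With probability tending to 1,*
$$\beta_\pm=\tfrac12+o(1),\qquad\beta=2\ell+o(1+\ell),\qquad\beta'=o(1+\ell).$$

**Proof:** The first statement follows from (7) and condition 2.

For the second, let $\mathcal E=\mathcal G\cap\{b(I^*)\le L\}$. By Lemma 3.6(ii), $\Pr[\mathcal E]\ge1-2n^{-3}$. Write $\beta=\sum_iF_i$, where $F_i=a/\gamma_i$ if $x_i\in N$ and $F_i=0$ otherwise.

For $i\in I$ and $|I|\le2$, define $F^+_{i,I}=a/|h^I(x_i)|$ if $h^I$ is regular, $x_i\in B$, $|z_i|\le\sqrt a$ and $|h^I(x_i)|\in[L^3/2,2\Gamma]$. Otherwise let it be 0. Define $F^-_{i,I}$ in the same way with the interval $[2L^3,\Gamma/2]$. Condition on the points outside $I$, and suppose that $h^I$ is regular. For either sign, the variables $F^\pm_{i,I}$ with $i\in I$ are then independent. By Lemma 3.5, each has mean
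$$(2+o(1))\,\frac{a\varphi(a)}n\,\log\frac\Gamma{L^3}=(2+o(1))\frac\ell n .$$

Any point counted by these variables, or by $N$ on $\mathcal G$, has $b_i\le2$. On $\mathcal E$, the error in Lemma 3.6(i) for such points is at most $6aL=o(L^3)$. Hence, on $\mathcal E$,
$$F_i\ge(1-o(1))F^-_{i,\{i\}},\qquad\prod_{i\in I}F_i\le(1+o(1))\prod_{i\in I}F^+_{i,I}.$$
The field $h^{\{i\}}$ is regular with probability $1-o(1)$. Since $F^-_{i,\{i\}}\le1$, the complement of $\mathcal E$ contributes at most $2n^{-3}$ to its mean. Using also $F_i^2\le L^{-2}F_i$, we obtain
$$E[\beta;\mathcal E]\ge(2-o(1))\ell-o(1),\qquad E[\beta^2;\mathcal E]\le(4+o(1))\ell^2+o(\ell).$$
Thus $E[(\beta-2\ell)^2;\mathcal E]=o((1+\ell)^2)$, and the second statement follows.

For the third, work on $\mathcal G\cap\{I^*=\emptyset\}$, which has probability $1-o(1)$ by Lemma 3.6(ii). A point with $\gamma_i>\Gamma$ has $\gamma_i\ge n|H(x_i)|/2$ and $|t_i|\ge1/(2L^4)$, because $h$ is regular. By Lemma 3.2(iii), such points contribute at most $\eta+C\lambda\log L$ to the expectation of $\beta'$.

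The other points of $A_0\setminus N$ have $\gamma_i\le\Gamma$, and either $|z_i|>\sqrt a$ or $\gamma_i<L^3$. Since $\{i\}$ is not crowded, $\gamma_i>40ab_i^2$. By Lemma 3.6(i), $|h^{\{i\}}(x_i)|$ is then at least 1 and within a factor 2 of $\gamma_i$. By Lemma 3.5, the expected contribution of these points is at most
$$C\lambda\big(E[\bar b^3;|z|>\sqrt a]\log n+\log L\big)=o(\ell).$$
Markov's inequality completes the proof. ■

### 3.5 Proof of Theorem 3.1

We may assume that $\epsilon<1$, and we may pass to subsequences.

In case (i), necessarily $a\to\infty$. Suppose first that $a\le L$. By Lemmas 3.7 and 3.3(i), with probability tending to 1 the form $Q_\gamma$ is positive definite on the hyperplane $\sum_{A_+}u_i=\sum_{A_-}u_i$. By (7), $y$ is not in this hyperplane. By (1), $Q_\gamma$ is therefore positive semidefinite with kernel spanned by $y$. The second identity in (1) shows that every optimal solution has $v_i=y_iv_0$.

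Suppose next that $a>L$. With probability at least $1-n^{-3}$, all points lie in $A$ and each ball contains $(\frac12+o(1))n$ of them. The cut $s$ then has margins $(1+o(1))an$. The same argument applies to $s$, with $N=\emptyset$.

In case (ii), suppose first that $a\to\infty$. Then $a=O(\log\log n)$ by (3), and Lemmas 3.7 and 3.3(ii) apply. If instead $a$ tends to a finite limit $a'$, moving each point by $|a-a'|$ gives a sample from $\mu_{a'}$. The result then follows from Lemma 1.2, (2) and Theorem 2.1. ■

By Lemma 3.4, $y$ differs from $s$ on at most $2n^{.55}$ points. The cut $s$ differs from the planted labels on about $n\int_a^\infty\varphi$ points. When $a^2$ is within a constant of the Gaussian threshold, this gives the order $n/(\log n\log\log n)$ stated in the introduction.

## 4 The Size of the Gap

**Theorem 4.1** *Fix $d$ and $\varphi$ satisfying (3). As $a\to\infty$,*
$$1-\rho(\mu_a)=\exp\Big(-\frac{2+o(1)}{a\varphi(a)}\Big).$$

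**Proof:** Fix a large $a$. By Lemma 3.4(i), the weights of the cuts $y$ and $s$ of a sample differ by $o(n^2)$ on $\mathcal G$. By (2) and the law of large numbers, $Z_{MC}(\mu_a)=\mathrm{val}(s)$. The margin of $s$ under $\mu_a$ is $|H|$.

Fix $\epsilon\in(0,1)$. For $\Delta<a^{-2}$, let $N=\{\Delta\le|t|\le a^{-2},\ |z|\le\sqrt a\}$. On $N$ we have $|H|=(1+\eta)|t|$ and $p=(1+\eta)\varphi(a)$. Since $\lambda\log a\to0$, the function $\gamma=|H|$ has
$$\beta_\pm=\tfrac12+\eta,\qquad\beta=(2+\eta)\lambda\log(1/\Delta)+\eta.\tag{10}$$
For the lower bound, take $\Delta=e^{-(1+\epsilon)/\lambda}$. Lemma 3.3(ii) gives $Z_P(\mu_a)-Z_{MC}(\mu_a)\ge\delta\Delta^2/(4a)$.

For the upper bound, take $\Delta=e^{-(1-\epsilon)/\lambda}$ and $\gamma'=|H|+\Delta1_{\{|t|<\Delta\}}$. We show that $Q_{\gamma'}\ge0$. This form is invariant under the reflection $x\mapsto\bar x$, so even and odd functions can be treated separately.

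For even functions we use Lemma 3.3(i). The values in (10) are the same for $\gamma'$, so $\beta\le2-\epsilon$. The quantity $\beta'$ has three parts. The strip $|t|<\Delta$ contributes at most $C\lambda$. The region $|t|>a^{-2}$ contributes $\eta$, by Lemma 3.2(iii). The remainder contributes at most $C\lambda\log(1/\Delta)\,E[\bar b^3;|z|>\sqrt a]=\eta$. So the lemma applies.

For odd $u$, let $k(x,x')=\frac12(|x-\bar x'|-|x-x'|)$. This kernel is symmetric and has the sign of $tt'$, so $\int|k(x,x')|\,d\mu_a(x')=|H(x)|$. Hence
$$W(u,u)=-\iint k(x,x')u(x)u(x')\,d\mu_a\,d\mu_a\ge-\int|H|u^2\,d\mu_a,$$
and $Q_{\gamma'}(u)\ge0$.

Lemma 1.1(ii) now gives $Z_P(\mu_a)-Z_{MC}(\mu_a)\le\Delta^2$. Finally, $Z_P(\mu_a)$ is of order $a$, and $\log a=o(1/\lambda)$. Since $\epsilon$ is arbitrary, the theorem follows. ■

## 5 Adding the Triangle Inequalities

Let $Z^*_T$ be the value of $(P)$ with the additional constraints
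$$(\epsilon_iv_i-\epsilon_kv_k)\cdot(\epsilon_jv_j-\epsilon_kv_k)\ge0\qquad\forall i,j,k,\quad\forall(\epsilon_1,\dots,\epsilon_n)\in\{-1,1\}^n .$$
For fixed $a$, Theorem 2.1 shows that $Z^*_P-Z^*_{MC}$ is of order $n^2$. The strengthened relaxation behaves quite differently.

**Theorem 5.1** *Fix $d$ and $\varphi$ satisfying (3). There is a constant $C$ such that, for $a,n\ge C$ and $R\ge0$, a sample of $n$ points from $\mu_a$ satisfies*
$$\Pr\big[Z^*_T-Z^*_{MC}>20aR^2\big]\le C\lambda e^{-R}+n^{-3}.$$
*In particular, $Z^*_T=Z^*_{MC}$ with probability at least $1-C\lambda-n^{-3}$.*

For $a>L$ this was shown in Section 3.5, since $Z^*_{MC}\le Z^*_T\le Z^*_P$. For $a\le L$ it follows from Lemma 3.6(ii) and the next lemma.

**Lemma 5.2** *On $\mathcal G$, we have $Z^*_T-Z^*_{MC}\le20a\,b(I^*)^2$.*

**Proof:** Identify $A$ and $A_0$ with sets of indices. Given a feasible $v$, let $u_i=y_iv_i$, and let $\bar u$ be the average of $u_k$ over $k\in A$. Put $f_i=y_i(u_i-\bar u)$ and $q_i=|f_i|^2\le4$, and let $V$ be the average of $q_k$ over $A$. By (1), it suffices to show that $Q_\gamma(f)\ge-80a\,b(I^*)^2$.

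The constraints with apex $k$ and with apex $i$ give
$$0\le(u_i-u_k)\cdot(u_j-u_k)\le|u_i-u_k|^2.$$
Averaging over $k\in A$, we get $-V\le(u_i-\bar u)\cdot(u_j-\bar u)\le q_i$. So $|f_i\cdot f_j|\le V+\min(q_i,q_j)$, and by condition 2,
$$\Psi:=\sum_{i,j\in A_0}b_ib_j|f_i\cdot f_j|\le\frac{n^2V}{a^4}+\sum_{i,j\in A_0}b_ib_j\min(q_i,q_j).$$

We bound the parts of $Q_\gamma(f)$ in turn.

1. By (7), $\sum_{k\in A}\gamma_kq_k=(1+\eta)an^2V$.
2. For $k,l\in A$, the weight $w_{kl}$ is within $2\sqrt a$ of $a(1-y_ky_l)$. Since $\sum_Ay_kf_k=0$, these pairs contribute at least $-2\sqrt a\,n^2V$.
3. For $k\in A$, the vector $g_k=\sum_{i\in A_0}w_{ki}f_i$ has $|g_k|^2\le9a^2\Psi$. The mixed pairs contribute $2\sum_Af_k\cdot g_k\ge-\frac12an^2V-18a\Psi$.
4. The pairs within $A_0$ contribute at least $-a\Psi$.

The total coefficient of $V$ is positive for large $a$. With $I_r=\{i\in A_0:q_i>r\}$, we obtain
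$$Q_\gamma(f)\ge\sum_{i\in A_0}\gamma_iq_i-20a\sum_{i,j\in A_0}b_ib_j\min(q_i,q_j)=\int_0^4\Big(\sum_{i\in I_r}\gamma_i-20a\,b(I_r)^2\Big)dr .$$

Every $I\subseteq A_0$ has $b(I)\le n/a$. So if $I$ is not crowded, it contains an $i$ with $\gamma_i>40ab_ib(I)$, and removing this $i$ lowers $20a\,b(I)^2$ by less than $\gamma_i$. Starting from $I_r$, repeat this step until the remaining set is crowded, and hence contained in $I^*$. This shows that the integrand is at least $-20a\,b(I^*)^2$, as required. ■

## 6 Concluding Remarks

Our results are asymptotic and prove nothing about the ten instances of [16] themselves. They do show that the pattern seen there, exactness on some instances and a minute gap on the others, occurs in a natural random model. They also show that experiments can mislead. For well-separated Gaussian clusters, the relaxation stays exact until $n$ is doubly exponential in $a^2$, although its limiting ratio is less than 1.

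Several questions remain. Theorem 3.1 does not give the probability of exactness when $\lambda\log n\to1$. Since $\beta$ resembles a sum of reciprocals of Poisson points, we expect a 1-stable law to appear there. Our constants depend on $d$, and it would be interesting to know how fast $d$ may grow before the threshold moves. Finally, we do not know whether the triangle inequalities remove the limiting gap for distributions without clusters, such as the uniform distribution on a rectangle.
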